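# The Exact Duality Gap between Local Max-Entropy and Free Energy Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite statistical system, maximising entropy at fixed mean energy $u$ and minimising free energy at fixed inverse temperature $\beta$ select the same Gibbs states. The two optimal values are Legendre transforms of each other.

The cluster variation method replaces both principles by local ones, attached to a hypergraph $K$. Peltre [1, 2] proved that these, together with a third principle on local energies, share their critical points, which are the stationary states of generalised belief propagation (GBP). That correspondence does not compare optimal values, and it leaves the relationship between $u$ and $\beta$ undetermined.

We prove that the optimal values are Legendre dual up to an error of at most $\kappa\ln 2$, for all potentials and all state spaces. Here $\kappa$ is an explicit integer attached to $K$, equal to $g-1$ on a connected graph with $g\ge1$ loops. The constant is optimal on every *normal* hypergraph, a class that contains connected graphs, triangulated closed manifolds and cubical tori. On such a hypergraph with $\kappa\geq 1$, a single inequality characterises all continuous nondecreasing limits of entropy curves. In the Bethe case, entropy maximisers are stationary states of belief propagation at all but finitely many energies, and we determine the sign of their temperature.

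## 1. Local statistical systems: upper sets and loops

We use the setting of [1]. Let $\Omega$ be a finite nonempty set of variables with finite alphabets $E_i$, and put $E_a=\prod_{i\in a}E_i$. The hypergraph $K\subseteq\mathcal P(\Omega)$ covers $\Omega$, contains $\emptyset$ and is closed under intersection. Its elements are called regions.

*Potentials* are elements of $C_0=\prod_{a\in K}\mathbb R^{E_a}$. They are paired with densities $p\in C_0^*$ by $\langle p,h\rangle=\sum_a\langle p_a,h_a\rangle$. A density is *consistent*, written $dp=0$, if $p_b$ is the marginal of $p_a$ whenever $b\subseteq a$. The adjoint $\delta=d^*:C_1\to C_0$ satisfies $\delta C_1=(\operatorname{Ker}d)^\perp$. We write $\Gamma$ for the polytope of consistent families of probability measures. Its relative interior $\Gamma_0$ consists of the positive families.

The *Bethe-Kikuchi coefficients* are the integers determined by $\sum_{a\supseteq b}c_a=1$ for all $b\in K$. By closure under intersection, this identity holds for every subset $b$ of a region. For $U\subseteq K$ put $c(U)=\sum_{a\in U}c_a$, so that $c(K)=1$.

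**Definition 1.** An *upper set* is a possibly empty set $U\subseteq K\setminus\{\emptyset\}$ such that $a\supseteq b\in U$ and $a\in K$ imply $a\in U$. The *defect* of $K$ is
$$\kappa=\max_{U\text{ upper set}}\big(-c(U)\big)\ \ge 0 .$$

Call a nonempty, non-maximal region *submaximal* if all regions strictly containing it are maximal. Let $W$ be the set of maximal and submaximal regions, and $G$ the graph on $W$ whose edges are the strict inclusions. For $b\subseteq\Omega$, let $G_b$ be the subgraph induced by the regions containing $b$. Its number of independent loops is denoted $g_b$, and is zero if $G_b$ is empty. We abbreviate $g=g_\emptyset$, $G_i=G_{\{i\}}$ and $g_i=g_{\{i\}}$.

**Definition 2.** The hypergraph $K$ is *normal* if $G_b$ is connected for every $b\in K$.

Examples are the faces of a connected graph, of a triangulated connected closed manifold, or of a cubical torus with sides at least 3.

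Maximal regions have $c_a=1$, and submaximal regions have $c_a=1-\deg_G(a)$. Hence $c(G_b)$ is the Euler characteristic of $G_b$. For normal $K$ this gives
$$g_b=\sum_{a\in K\setminus W,\ a\supseteq b}c_a\qquad\text{for all }b\subseteq\Omega. \tag{1}$$

## 2. Cluster variational principles and their optimal values

Let $S$ denote Shannon entropy, and let $\eta(t)=S(t,1-t)$. For $V_a\in\mathbb R^{E_a}$, put $F(V_a)=-\ln\sum e^{-V_a}$ and $\rho(V_a)=e^{F(V_a)-V_a}$. The Bethe-Kikuchi entropy and free energy are
$$\check S(p)=\sum_{a\in K}c_a\,S(p_a),\qquad \check F(V)=\sum_{a\in K}c_a\,F(V_a).$$
Fix $h\in C_0$. With free energies multiplied by $\beta$, the three principles of [1] are as follows.

**Problem 1.** Given $\beta$, find the critical points of $\beta\langle p,h\rangle-\check S(p)$ on $\Gamma_0$.

**Problem 2.** Given $u$, find the critical points of $\check S$ on $\{p\in\Gamma_0:\langle p,h\rangle=u\}$.

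**Problem 3.** Given $\beta$, find the critical points of $\check F$ on $\mathcal V_\beta=\{V\in C_0:cV\in\beta h+\delta C_1\}$.

Here $(cV)_a=c_aV_a$. By [1, Lemma 1], the condition defining $\mathcal V_\beta$ is the energy conservation constraint of that paper.

Yedidia, Freeman and Weiss [3] identified the solutions of problem 1 with the stationary beliefs of GBP. Peltre [1, Theorems 1–3] showed that solutions of problem 2 solve problem 1 for some multiplier $\beta$, and that solutions of problem 3 retract onto those of problem 1. For factor graphs, problem 3 had been treated by Werner [4]. We allow every real $\beta$, since the multiplier may have either sign.

**Definition 3.** For $u$ in the interval $I_h=\langle\Gamma,h\rangle$ and $\beta\in\mathbb R$, let
$$s_h(u)=\max_{p\in\Gamma,\ \langle p,h\rangle=u}\check S(p),\qquad \phi_h(\beta)=\min_{p\in\Gamma}\big[\beta\langle p,h\rangle-\check S(p)\big],$$
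and let $\hat s_h(u)=\inf_\beta\,[\beta u-\phi_h(\beta)]$. We call $s_h$ the *entropy curve* and $\hat s_h-s_h$ the *duality gap*. A point attaining $s_h(u)$ is an *entropy maximiser* at $u$.

**Definition 4.** A function $f$ on a convex set is *$\kappa$-concave* if, for all $x,y$ and all $t\in[0,1]$,
$$f(tx+(1-t)y)\ \ge\ tf(x)+(1-t)f(y)-\kappa\,\eta(t).$$

Induction and the chain rule for entropy then give, for every probability vector $t=(t_k)$,
$$f\Big(\sum_k t_kx_k\Big)\ \ge\ \sum_k t_kf(x_k)-\kappa\,S(t). \tag{2}$$

A positive gap is what statistical mechanics calls inequivalence of ensembles [5]. Barré and Gonçalves [6] exhibited it for the Potts model on random regular graphs. The gap vanishes when $\check S$ is concave, and nonnegativity of the sums $c(U)$ is the known sufficient condition for concavity [7, 8], [9, Theorem 1]. For two-layer region graphs, [9, 10] show that this condition is also necessary for concavity. These works do not determine the size of the gap or the possible shapes of $s_h$.

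## 3. Duality theorems

The first theorem recovers both optimal values from the functional of problem 3. Write $V=(V_-,V_+)$, where $V_-$ collects the components with $c_a<0$ and $V_+$ the others.

**Theorem 1.** *For every $K$ and $h$, every $\beta\in\mathbb R$ and every $u$ interior to $I_h$,*
$$\phi_h(\beta)=\inf_{V_-}\ \max_{V_+:\,V\in\mathcal V_\beta}\check F(V),\qquad s_h(u)=\sup_{V_-}\ \min_{\beta,\,V_+:\,V\in\mathcal V_\beta}\big[\beta u-\check F(V)\big].$$

The duality gap is therefore the cost of exchanging the optimisations over $\beta$ and $V_-$. The next two theorems, which are the main results, determine this cost.

**Theorem 2.** *For every $K$, all alphabets and every $h$, the curve $s_h$ is $\kappa$-concave and*
$$0\le\hat s_h-s_h\le\kappa\ln2\quad\text{on }I_h .$$
*For each $u$ interior to $I_h$, there is a $\beta$ such that every entropy maximiser $p$ at $u$ satisfies $\beta\langle p,h\rangle-\check S(p)\le\phi_h(\beta)+\kappa\ln 2$.*

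**Theorem 3.** *Let $K$ be normal.*

*(i) The supremum of $\hat s_h(u)-s_h(u)$ over all alphabets, potentials $h$ and energies $u\in I_h$ equals $\kappa\ln2$.*

*(ii) Suppose $\kappa\ge1$, and let $f$ be continuous and nondecreasing on a compact interval $I$. Then $f$ is $\kappa$-concave if and only if, for every $\varepsilon>0$, there are alphabets, a potential $h$ with $I\subseteq I_h$, and a constant $R$ such that $|s_h-R-f|\le\varepsilon$ on $I$.*

In particular, a normal hypergraph has exact Legendre duality for all models if and only if $\kappa=0$.

Entropy maximisers could lie on the boundary of $\Gamma$, where the correspondence of [1] does not apply. In the Bethe case this is exceptional.

**Theorem 4.** *Suppose that every non-maximal region has at most one variable and that $I_h$ is not a point. Let $u_*$ be the mean energy of the uniform beliefs. Then $s_h$ is strictly increasing for $u\le u_*$ and strictly decreasing for $u\ge u_*$. If $u\in I_h$ is not the energy of a vertex of $\Gamma$, every entropy maximiser at $u$ is positive. It solves problem 2, with a multiplier $\beta$ of the same sign as $u_*-u$.*

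Theorem 1 applies Toland's duality [11] (see also [12]) through the entropy bound of Heskes, Albers and Kappen [8]. Theorem 4 adapts the boundary argument of [3] to the energy constraint.

Most of the work lies in theorem 3. We need a face of $\Gamma$ whose vertices are perfectly distinguished by the regions of an optimal upper set, and are indistinguishable on the other regions with $c_a\ne0$. The secret sharing scheme of Ito, Saito and Nishizeki [13] gives such beliefs, but they do not span a face, because nothing forces the shares to be uniformly random. We force this by the monodromy of a covering of $G$.

The coverings are given by voltage assignments [14]. Coverings enter Bethe theory in [15], and twisting a cycle to obtain an extreme point is familiar from no-signalling boxes [16]. On graphs, formula (3) below is the analogue of Seward's ergodic decomposition of the $f$-invariant [17].

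**Lemma 1.** *Let $K$ be normal with $\kappa\ge1$. Then $g\ge2$, and there is an upper set $U\supseteq W$ with $c(U)=-\kappa$. The set $D=\{b\in K\setminus U:c_b\ne0\}$ is nonempty, and a variable $i$ with $g_i=g$ belongs to every $b\in D$.*

*Proof of lemma 1.* Take an upper set $U$ of largest cardinality with $c(U)=-\kappa$. It is nonempty, so it contains a maximal region. Suppose a submaximal region $w\notin U$ has a neighbour in $U$. Adding $w$ and its other neighbours gives a larger upper set and changes $c(U)$ by at most $(1-\deg w)+(\deg w-1)=0$, a contradiction. Thus $U\cap W$ is closed under adjacency. Since $G$ is connected, $W\subseteq U$.

We have $c(K\setminus U)=1+\kappa\ge2$, so $D\neq\emptyset$. By Möbius inversion, the equations (1) determine the function $c\,1_{K\setminus W}$ on $K$. If $g=0$, this function is zero. If $g=1$, let $z$ be the intersection of the regions on the unique cycle of $G$. Then $g_b=1$ for $b\subseteq z$ and $g_b=0$ otherwise, so the function is $1_{\{z\}}$. Both cases contradict $c(K\setminus U)\ge2$. Hence $g\ge2$.

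If $g_i=g$, every cycle of $G$ lies in $G_i$, so $g_{b\cup\{i\}}=g_b$ for all $b$. Subtracting two instances of (1) gives
$$\sum_{a\in K\setminus W,\ a\supseteq b,\ i\notin a}c_a=0 .$$
By downward induction, $c_b=0$ for every $b\in K\setminus W$ with $i\notin b$. ∎

For a covering graph $T\to G$, let $T_i$ be the preimage of $G_i$. For a node $\tau$ of $T_i$, let $Y_i(\tau)$ be its connected component in $T_i$. A *transport* with values in a group assigns a group element to each oriented edge, with inverse elements on opposite orientations. Transports are composed along walks. Put $J=\{i\in\Omega:g_i<g\}$.

**Lemma 2.** *Let $K$ be normal with $g\ge2$, and let $L$ be a finite group. There exist a finite connected covering $T\to G$, an $L$-valued transport on $T$, and an $L$-valued function $\lambda$ on the nodes of $T$, with the following properties.*

*(a) Every element of $L$ is the transport along a closed walk at some fixed node.*

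*(b) Each component of each $T_i$, $i\in J$, has a type, 0 or 1. The transport along an edge $\tau\to\tau'$ equals $1$ in a component of type 0, and equals $\lambda(\tau')\lambda(\tau)^{-1}$ in a component of type 1. The function $\lambda$ is constant on the intersection of any two components of different types.*

*(c) A node $\tau$ over a given $a\in W$ is determined by $(Y_i(\tau))_{i\in a}$.*

*Proof of lemma 2.* The mod $N$ homology cover of a connected graph with $g$ loops is a connected covering with $N^g$ sheets. A closed walk lifts to a closed walk exactly when its 1-chain vanishes mod $N$. Over a connected subgraph with $g'$ loops, each component of this covering has $N^{g'}$ sheets.

*Two distant edges.* Let $\nu$ be the number of edges of $G$. Take $N>|\Omega|\nu$, and let $T^0$ be the mod $N$ homology cover of $G$. It has $N^g(g-1)+1>N^g$ edges outside a spanning tree. Let $e$ be one of them. For $i\in J$, a component of $T^0_i$ has at most $\nu N^{g-1}$ edges. The components containing $e$, for all $i\in J$, therefore have fewer than $N^g$ edges in total. So there is a non-tree edge $e'\neq e$ such that no component of any $T_i^0$, $i\in J$, contains both $e$ and $e'$. Removing these two edges leaves $T^0$ connected.

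*The transport.* Orient $e$ and $e'$, and put $Q=|L|+1$. Let $T^1\to T^0$ be the covering that attaches two counters $(r,r')\in(\mathbb Z/Q)^2$ to each node. Crossing $e$ increments $r$, crossing $e'$ increments $r'$, and the other edges preserve both counters. This covering is connected.

Let $\lambda$ depend only on the counters: the values $\lambda(r,1)$ for $1\le r\le|L|$ enumerate $L$, and all other values are $1$. Define the transport along $\tau\to\tau'$ to be $\lambda(\tau')\lambda(\tau)^{-1}$ if this edge lies over $e$, and $1$ otherwise.

Start at a node with counters $(0,0)$. Cross $e$ forwards $r$ times, $e'$ forwards once, $e$ backwards $r$ times and $e'$ backwards once. Join these crossings by paths avoiding both edges, so as to obtain a closed walk. Its transport is $\lambda(r,1)^{-1}$. Thus (a) holds on $T^1$.

Finally, let $T$ be the mod $\ell$ homology cover of $T^1$, where $\ell$ is a prime not dividing $|L|$. Pull back $\lambda$ and the transport to $T$. The $\ell$-th power of any closed walk of $T^1$ lifts to a closed walk, and taking $\ell$-th powers is a bijection of $L$. So (a) holds on $T$.

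*Types.* Give type 0 to a component of $T_i$, $i\in J$, if its image in $T^0$ avoids $e$. On such a component, $r$ is constant and all transports are trivial. Otherwise its image avoids $e'$, and we give it type 1. Then $r'$ is constant, and the edges not over $e$ preserve $\lambda$, so every transport equals $\lambda(\tau')\lambda(\tau)^{-1}$. On an intersection of components of different types, both counters are constant. This proves (b).

*Separation.* Let $\tau,\tau'$ lie over $a\in W$ and be joined by a walk $\gamma_i$ in $T_i$ for each $i\in a$. Any two of these walks form a closed walk in $T$, so their projections to $T^1$ all have the same 1-chain $z$ mod $\ell$. This chain is supported over $\bigcap_{i\in a}G_i=G_a$, which is a star or a single node.

The preimage of $G_a$ in $T^1$ is a forest with exactly one node over $a$ in each component. The boundary of $z$ sums to zero on each component, so $\tau$ and $\tau'$ have the same image in $T^1$. Then $z$ is a cycle in a forest, so $z=0$. Hence $\gamma_i$ is closed and $\tau=\tau'$. ∎

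**Lemma 3.** *Let $K$ be normal with $\kappa\ge1$, and let $m_1,\dots,m_n$ be positive integers. There exist alphabets, beliefs $p^1,\dots,p^n\in\Gamma$ with disjoint supports on each maximal region, and a nonzero potential $h^0\ge0$ such that*
$$\{p\in\Gamma:\langle p,h^0\rangle=0\}=\operatorname{conv}(p^1,\dots,p^n).$$
*Moreover, there is a constant $R_0$ such that, for every probability vector $t$,*
$$\check S\Big(\sum_kt_kp^k\Big)=R_0-\kappa\sum_kt_k\ln m_k-\kappa\,S(t). \tag{3}$$

*Proof of lemma 3.* Take $U$ and $D$ from lemma 1.

*Shares.* Let $A$ be a vector space over $\mathbb F_2$ with a basis partitioned into blocks $B_1,\dots,B_n$ of sizes $m_1,\dots,m_n$. Let $\alpha$ be the linear automorphism permuting each block cyclically. Put
$$O_k=\Big\{\omega\in A^D:\sum_{b\in D}\omega_b\in B_k\Big\},\qquad O=\bigsqcup_kO_k .$$
Then $|O_k|=m_k|A|^{|D|-1}$. Under the uniform law on $O_k$, any proper subfamily of the coordinates is jointly uniform.

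Let $L$ be the group of permutations of $A^D$ generated by the diagonal action of $\alpha$ and the translations whose coordinates sum to zero. Each element of $L$ acts coordinate by coordinate, and each $O_k$ is a single $L$-orbit.

Apply lemma 2 to $L$. Let $\tilde T\to G$ be the covering with nodes $(\tau,\omega)\in T\times O$, in which $\omega$ is moved along edges by the transport. By (a), its connected components are the sets $T\times O_k$.

*Variables.* Put $D_i=\{b\in D:i\notin b\}$ and $D_a=\bigcup_{i\in a}D_i=\{b\in D:a\not\subseteq b\}$. Then
$$D_a=D\ \text{ for }a\in U,\qquad D_a\ne D\ \text{ for }a\in D. \tag{4}$$
By lemma 1, $D_i=\emptyset$ for $i\notin J$. Write $\omega'=\lambda(\tau)^{-1}\omega$, and for $\tau\in T_i$ define
$$X_i(\tau,\omega)=\begin{cases}\big(Y_i(\tau),\ \omega'|_{D_i}\big)&\text{if }i\in J\text{ and }Y_i(\tau)\text{ has type 1},\\[2pt] \big(Y_i(\tau),\ \omega|_{D_i}\big)&\text{otherwise.}\end{cases}$$
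By (b), $X_i$ is constant along the edges of $\tilde T$ lying over $G_i$. Let $E_i$ consist of the values of $X_i$ and one unused symbol. Write $X_a=(X_i)_{i\in a}$ and $Y_a=(Y_i)_{i\in a}$.

For $a\in K$, choose $a'\in W$ containing $a$. Let $p^k_a$ be the law of $X_a$ at a uniformly random node of $T\times O_k$ over $a'$. Each edge of $G_a$ induces a bijection of fibres that preserves $X_a$. As $G_a$ is connected, $p_a^k$ does not depend on $a'$. Using the same $a'$ for a region and its subregions shows that $p^k\in\Gamma$.

*The face.* For $a\in W$, the map $X_a$ is injective on the fibre of $\tilde T$ over $a$. Indeed, it determines $\tau$ by (c), and then $\omega$ by (4). In particular the $p^k_a$ have disjoint supports. Let $h^0_a$ be the indicator of the complement of these supports for $a\in W$, and let $h_a^0=0$ otherwise. The unused symbols ensure that $h^0\ne0$. Clearly $\langle p^k,h^0\rangle=0$.

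Conversely, let $p\in\Gamma$ satisfy $\langle p,h^0\rangle=0$. By injectivity, each $p_a$ with $a\in W$ lifts to a probability measure on the fibre over $a$. For an edge $a\supset w$ of $G$, restriction from $E_a$ to $E_w$ corresponds to the bijection of fibres along that edge. Consistency therefore gives equal weights to adjacent nodes of $\tilde T$. The weights are constant on each $T\times O_k$, so there is a probability vector $t$ with $p_a=\sum_k t_kp_a^k$ for all $a\in W$. Taking marginals gives $p=\sum_kt_kp^k$.

*Entropy.* For $p=\sum_kt_kp^k$, the measure $p_a$ is the law of $X_a(\tau,\omega)$, where $\tau$ is uniform over $a'$ and $\omega$ is independent of $\tau$ with law $\sum_kt_k\,\mathrm{Unif}(O_k)$. This law is $L$-invariant, so $\omega'$ is also independent of $\tau$ and has the same law.

Condition on $Y_a$, which fixes the types. If at most one type occurs, then $X_a$ is equivalent to $\omega|_{D_a}$ or to $\omega'|_{D_a}$. If both types occur, then $\lambda(\tau)$ is determined by (b). Since $\lambda(\tau)$ acts coordinate by coordinate, $X_a$ is again equivalent to $\omega|_{D_a}$. In every case,
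$$S(p_a)=S(Y_a)+S(\omega|_{D_a}).$$
The first term does not depend on $t$. By (4), the second does not depend on $t$ when $a\in D$, while for $a\in U$ it equals
$$S(t)+\sum_kt_k\ln m_k+(|D|-1)\ln|A| .$$
All other regions have $c_a=0$. Summing with the weights $c_a$ and using $c(U)=-\kappa$ gives (3). ∎

*Proof of theorem 1.* Let $\mathrm{KL}_a=\langle p_a,V_a\rangle-S(p_a)-F(V_a)\geq0$ be the relative entropy of $p_a$ with respect to $\rho(V_a)$. Put
$$\Sigma(p,V_-)=\check S(p)+\sum_{c_a<0}c_a\,\mathrm{KL}_a .$$
Letting $\rho(V_a)$ tend to $p_a$ shows that $\sup_{V_-}\Sigma(p,V_-)=\check S(p)$ on $\Gamma$. For $p\in\Gamma$ and $V\in\mathcal V_\beta$ we have $\langle p,cV\rangle=\beta\langle p,h\rangle$, and hence
$$\beta\langle p,h\rangle-\check F(V)=\Sigma(p,V_-)+\sum_{c_a>0}c_a\,\mathrm{KL}_a\ \ge\ \Sigma(p,V_-). \tag{5}$$

Fix $V_-$, and let $p$ maximise $\Sigma$ on the slice $\langle p,h\rangle=u$ of $\Gamma$. As a function of $p$, $\Sigma$ is $\sum_{c_a>0}c_aS(p_a)$ plus an affine term. The slice meets $\Gamma_0$ because $u$ is interior. If $p$ had a zero coordinate, it would have one on a maximal region, and $\Sigma$ would increase with infinite slope towards a positive point of the slice. So $p\in\Gamma_0$.

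Set $V_a=-\ln p_a$ for $c_a\ge0$. The Lagrange condition provides $\beta$ such that $cV-\beta h$ annihilates all consistent densities of mass zero. Add a constant to $V_a$ on one maximal region so that $cV-\beta h$ also annihilates $p$. It then annihilates $\operatorname{Ker}d$, so $V\in\mathcal V_\beta$, and equality holds in (5). Thus
$$\min_{\beta,\,V_+:\,V\in\mathcal V_\beta}\big[\beta u-\check F(V)\big]=\max_{\langle p,h\rangle=u}\Sigma(p,V_-).$$
Taking the supremum over $V_-$ gives the formula for $s_h$. The same argument, with $\beta$ fixed and no energy constraint, gives $\max_{V_+}\check F=\min_{p\in\Gamma}[\beta\langle p,h\rangle-\Sigma(p,V_-)]$. Taking the infimum over $V_-$ gives the formula for $\phi_h$. ∎

*Proof of theorem 2.* Let $p=tp'+(1-t)p''$ with $p',p''\in\Gamma$, and put
$$\iota_a=S(p_a)-tS(p'_a)-(1-t)S(p''_a).$$
This is the mutual information between $x_a$ and a coin of bias $t$ that selects $p'$ or $p''$. By consistency and data processing, $0=\iota_\emptyset\le\iota_b\le\iota_a\le\eta(t)$ for $b\subseteq a$. So $\{a:\iota_a>y\}$ is an upper set for each $y\ge0$, and
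$$\sum_ac_a\iota_a=\int_0^{\eta(t)}c\big(\{a:\iota_a>y\}\big)\,dy\ \ge\ -\kappa\,\eta(t).$$
Thus $\check S$ is $\kappa$-concave on $\Gamma$. Choosing entropy maximisers for $p'$ and $p''$ shows that $s_h$ is $\kappa$-concave.

By definition, $\hat s_h$ is the infimum of the affine majorants of $s_h$. Its graph is the upper boundary of the convex hull of the compact planar set $P=\{(\langle p,h\rangle,\check S(p)):p\in\Gamma\}$. A boundary point of this hull lies on a supporting line, so it is a convex combination of two points of $P$. Therefore $\hat s_h(u)\le s_h(u)+\kappa\,\eta(t)$ for some $t$, and $\eta(t)\le\ln 2$.

For interior $u$, a supporting line has a finite slope $\beta$. Then $\beta u-\phi_h(\beta)=\hat s_h(u)\le s_h(u)+\kappa\ln2$, which is the last assertion. ∎

*Proof of theorem 3.* We begin with (ii). Additive constants and uniform limits preserve $\kappa$-concavity, so the "if" direction follows from theorem 2.

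Conversely, let $f$ be $\kappa$-concave and let $\varepsilon>0$. Choose a subdivision $u_1<\dots<u_n$ of $I$, including its endpoints, with $f(u_{k+1})-f(u_k)\le\varepsilon$. Put $m_k=\lceil e^{(R_1-f(u_k))/\kappa}\rceil$, with $R_1$ so large that $|\kappa\ln m_k-R_1+f(u_k)|\le\varepsilon$ for all $k$. Apply lemma 3, and write $p^t=\sum_kt_kp^k$ and $R=R_0-R_1$. By (2) and (3),
$$\check S(p^k)-R\ge f(u_k)-\varepsilon,\qquad \check S(p^t)-R\le f\Big(\sum_kt_ku_k\Big)+\varepsilon. \tag{6}$$
Since the supports are disjoint on a maximal region, there is a potential $h^1$ with $\langle p^k,h^1\rangle=u_k$ for all $k$. Take $h=h^1+Mh^0$ and let $M\to\infty$, with the alphabets fixed. The error terms below are uniform in $u\in I$, because $\check S$ and $f$ are uniformly continuous.

For the lower bound, let $q$ be the uniform beliefs. Then $\langle q,h^0\rangle>0$, so $\langle q,h\rangle$ grows linearly in $M$. For $u\in[u_k,u_{k+1}]$, the segment from $p^k$ to $q$ contains a point of energy $u$ at distance $O(1/M)$ from $p^k$. Hence $I\subseteq I_h$ for large $M$, and
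$$s_h(u)-R\ge f(u)-2\varepsilon-o(1).$$

For the upper bound, let $p\in\Gamma$ have energy $u\in I$. Then $\langle p,h^1\rangle\le u$ and $0\le\langle p,h^0\rangle=O(1/M)$. By compactness and lemma 3, $p$ is within $o(1)$ of some $p^t$, and so $\sum_kt_ku_k\le u+o(1)$. Since $f$ is nondecreasing, (6) gives
$$s_h(u)-R\le f(u)+\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, (ii) follows.

For (i), theorem 2 gives the upper bound and settles the case $\kappa=0$. Let $\kappa\ge1$ and $0<\theta<\frac12$. On $[\theta,1-\theta]$ consider
$$f(u)=\kappa\,\eta'(\theta)\,u-\kappa\,\eta(u).$$
This function is nondecreasing. It is $\kappa$-concave because $\eta(tu+(1-t)u')\le t\eta(u)+(1-t)\eta(u')+\eta(t)$. Its chord exceeds it by $\kappa(\ln2-\eta(\theta))$ at $u=\frac12$. Take $h$ as in (ii). Since $\hat s_h$ is a concave majorant of $s_h$,
$$\hat s_h(\tfrac12)-s_h(\tfrac12)\ \ge\ \kappa\big(\ln2-\eta(\theta)\big)-2\varepsilon .$$
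Let $\varepsilon$ and $\theta$ tend to zero. ∎

*Proof of theorem 4.* Let $p\in\Gamma\setminus\Gamma_0$, and let $Z_a$ be the zero set of $p_a$. Let $q\in\Gamma$, and let $w$ be tangent to the smallest face of $\Gamma$ containing $p$, so that $w_a$ vanishes on $Z_a$. For small $t>0$ the point $p+t(q-p+w)$ lies in $\Gamma$, and
$$\check S\big(p+t(q-p+w)\big)=\check S(p)+\Big(\sum_ac_a\,q_a(Z_a)\Big)\,t\ln\frac1t+O(t). \tag{7}$$

We can choose $q$ to make the sum positive. Suppose first that some state $x_i$ of a variable $i$ has probability zero under $p$. Let $q$ be the image of $p$ under the map resetting variable $i$ to $x_i$. The sum is then $\sum_{a\ni i}c_a=1$. Otherwise $Z_a$ is empty for every non-maximal $a$, and the uniform beliefs give a positive sum.

Taking $w=0$ in (7) shows that every local maximum of $\check S$ on $\Gamma$ is positive, hence critical. At a critical point we may vary $p_a$ on one maximal region while fixing its one-variable marginals, and this affects no other region. By strict concavity of $S$, each $p_a$ is therefore the product of its marginals $p_i$. On product families $\check S=\sum_iS(p_i)$, so each $p_i$ is uniform. Thus the uniform beliefs are the only critical point and the only local maximum of $\check S$.

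For $u\le u_*$, the maximum of $\check S$ on $\{\langle p,h\rangle\le u\}$ cannot be attained at an energy below $u$, since that would give another local maximum. So $s_h$ is strictly increasing up to $u_*$. Replacing $h$ by $-h$ treats the other side.

Suppose $u$ is not the energy of a vertex, and let $p$ be a boundary point of energy $u$. The energy is nonconstant on the smallest face containing $p$, so we can choose $w$ with $\langle q-p+w,h\rangle=0$. By (7), $p$ is not an entropy maximiser. Every maximiser is therefore positive, and the differential of $\check S$ there equals $\beta\langle\cdot,h\rangle$ for a unique $\beta$.

If $u<u_*$, the maximiser also maximises $\check S$ on $\{\langle p,h\rangle\le u\}$, so $\beta\ge0$. It is not uniform, so $\beta\ne0$. The case $u>u_*$ is symmetric. At $u=u_*$ the maximiser is uniform and $\beta=0$. ∎

## 4. Conclusion

Lemma 1 makes the optimal constant explicit in the usual approximations.

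- On a connected graph with $g\ge1$ loops, $W$ contains every nonempty region. The constant is $(g-1)\ln2$.
- On a triangulated connected closed surface with $n$ vertices and Euler characteristic $\chi$, each vertex has coefficient $1$, so $U=W$ is optimal. The constant is $(n-\chi)\ln2$.
- For the plaquette approximation on a square torus with $n$ sites, the same count gives $n\ln2$.

On a connected graph with $g\ge2$ loops, the theorems describe how degenerate the energy-temperature relationship observed in [1] can be. By theorem 4, positive temperatures correspond to the branch $u<u_*$ of the entropy curve. In the proof of theorem 3 we have $u_*\to\infty$, so the interval $I$ lies on that branch. Hence the continuous uniform limits of positive-temperature entropy curves, up to additive constants, are exactly the continuous nondecreasing $(g-1)$-concave functions.

Two questions remain open. First, theorem 3 lets the alphabets grow, and we have not determined the largest gap for a fixed alphabet. Second, theorem 2 holds for every hypergraph, but we have proved its constant optimal only for normal ones.
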